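# Stabilization of Age-Structured Competing Populations on the Largest Possible Region Under Harvesting Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two age-structured populations compete, only one can be harvested, and their coexistence equilibrium is unstable. For this model, with age-independent harvesting and competition mortality, Veil, Krstic, McNamee and Sawodny gave a bounded estimate of the region of attraction of a backstepping controller with positive input. This paper determines exactly which states can be steered to the equilibrium, for any interval of nonnegative harvesting rates that contains the equilibrium rate in its interior. The set is described by one functional, which gives the constant harvesting rate at which neither species excludes the other. A locally Lipschitz filter on the backstepping law has this entire set as its region of attraction, for all positive gains. Convergence is exponential. Suitable gains attain every rate below the spectral gap of the age dynamics, and no controller attains a rate above it. If the maximal harvesting rate exceeds the intrinsic growth rate of the harvested species, a closed-form state feedback has the same region of attraction. In that case a time-varying law using two lumped measurements also attracts the whole set.

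## 1 Introduction

Age-structured models describe a population by its density over age, and lead to integro-partial differential equations (IPDEs) with positive states. The usual actuator is harvesting, which can only remove individuals and has limited capacity. For two competing species this restriction is decisive. If the harvested species has fallen too far behind, suspending the harvest will not save it. The best a controller can do is to succeed from every state from which some admissible input succeeds.

**Feedback control related work.** Karafyllis and Krstic [2] split a single age-structured population into an ordinary differential equation (ODE) and a stable integral delay equation (IDE). This splitting underlies later designs for predator–prey systems [3, 6] and for cyclic competition networks [4]. The closest work is that of Veil, Krstic, McNamee and Sawodny [1], whose model is studied here. Under an assumption on the birth kernels, their Theorem 2 shows that a backstepping law stays positive and stabilizes the equilibrium on a bounded level set of a Lyapunov functional. Krstic [5] observes that positive harvesting cannot stabilize competition dynamics globally. We know of no earlier determination of the set on which it can.

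Stabilization on the entire null controllable region has been studied for saturated linear systems [7] and, through numerically constructed Lyapunov functions, for nonlinear ODEs [8]. Comparison principles and separatrices are standard tools for monotone systems [9, 10, 11], and they are used below.

**Contribution.** Let the harvesting rate be confined to $[u_{\min},u_{\max}]$, where $0\le u_{\min}<u^*<u_{\max}\le\infty$ and $u^*$ is the equilibrium rate. Each state $x$ is assigned a *balancing rate* $\Theta(x)$, the threshold between constant harvesting rates under which the harvested species wins and those under which it does not. The main result, Theorem 2, shows that $x$ can be steered to the equilibrium if and only if
$$u_{\min}<\Theta(x)<u_{\max},$$
and that one static feedback stabilizes the equilibrium on this whole set. The feedback coincides with the law of [1] near the equilibrium. The birth kernel assumption of [1] is not needed.

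The functional $\Theta$ is a nonlinear, infinite-dimensional analogue of the capture point in legged locomotion [12]. It is used to clip a nominal law, in the manner of a safety filter [13].

| Work | Input constraint | Region of attraction | Exponential estimate |
|---|---|---|---|
| [1] | $u>0$ | Bounded inner estimate | Local |
| Here | $u_{\min}\le u\le u_{\max}$ | Exact, largest possible, unbounded | On the whole region |

*Organization.* Section 2 presents the model and its transformation. Section 3 constructs the balancing rate and the feedback, and treats the reduced ODE. Section 4 proves the main result and gives closed-form and output-feedback versions. Section 5 contains an example.

## 2 Population Model

For $(a,t)\in[0,A]\times\mathbb R_+$, the densities satisfy
$$
\begin{aligned}
\partial_tx_1+\partial_ax_1&=-x_1\Big[\mu_1(a)+\int_0^Ab_1(\alpha)x_2(\alpha,t)\,d\alpha\Big],\\
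\partial_tx_2+\partial_ax_2&=-x_2\Big[\mu_2(a)+\int_0^Ab_2(\alpha)x_1(\alpha,t)\,d\alpha+u(t)\Big],\\
x_i(0,t)&=\int_0^Ak_i(a)x_i(a,t)\,da,\qquad x_i(\cdot,0)=x_{i,0}.
\end{aligned}\tag{1}
$$
Throughout, $\mu_i,k_i,b_i$ are bounded, measurable and nonnegative, and $k_i,b_i$ have positive integrals. The state space $\mathcal F$ consists of all pairs of positive continuous functions on $[0,A]$ that satisfy the boundary condition. It carries the metric
$$d(x,\tilde x)=\max_i\|\ln(x_i/\tilde x_i)\|_\infty .$$
Solutions are understood along characteristics, and $x(t)$ denotes the state at time $t$.

### 2.1 Equilibrium

Let $\zeta_i$ be the unique real number for which $\tilde k_i(a)=k_i(a)e^{-\int_0^a(\mu_i+\zeta_i)}$ has integral one. As in [1], assume $\zeta_1>0$ and fix $u^*\in(0,\zeta_2)$. Put
$$\lambda_1=\zeta_2-u^*,\qquad\lambda_2=\zeta_1 .$$
The coexistence equilibrium is $x_i^*(a)=x_i^*(0)e^{-\int_0^a(\mu_i+\zeta_i)}$, normalized by $\int_0^Ab_jx_i^*=\lambda_i$ for $j\neq i$.

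Fix $0\le u_{\min}<u^*<u_{\max}\le\infty$. An input is *admissible* if it is measurable, locally bounded, and takes values in $U=[u_{\min},u_{\max}]\cap\mathbb R$. Other real inputs appear only as tools in the analysis.

### 2.2 System Transformation

Define the probability densities $g_i(a)=\int_a^A\tilde k_i\big/\int_0^As\tilde k_i(s)\,ds$. The change of variables of [2], in the form of [1, Proposition 2], is
$$
\eta_i=\ln\int_0^Ag_i\frac{x_i}{x_i^*}\,da,\qquad x_i(a,t)=x_i^*(a)e^{\eta_i(t)}\big(1+\psi_i(t-a)\big).\tag{2}
$$
It turns (1) into
$$
\dot\eta_1=\lambda_2\big(1-e^{\eta_2+v_2}\big),\qquad \dot\eta_2=\zeta_2-u-\lambda_1e^{\eta_1+v_1},\tag{3}
$$
$$
\psi_i(t)=\int_0^A\tilde k_i(a)\psi_i(t-a)\,da,\qquad \int_0^Ag_i(a)\psi_i(t-a)\,da=0,\tag{4}
$$
where
$$e^{v_i(t)}=\lambda_i^{-1}\int_0^Ab_j(a)x_i^*(a)\big(1+\psi_i(t-a)\big)\,da .$$
Let $\psi_t$ denote the pair of histories $a\mapsto\psi_i(t-a)$, with the maximum norm. A state is written either as $x$ or as $(\eta,\psi)$. By (2),
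$$|\eta_i|\le d(x,x^*),\qquad\|\ln(1+\psi_i)\|_\infty\le2d(x,x^*).\tag{5}$$
Hence $d(x,x^*)$ is equivalent to $|\eta|+\|\psi\|$ on $d$-bounded sets.

With $\hat k_i(s)=\int_0^A\tilde k_i(a)e^{-sa}da$, the spectral gap of the age dynamics is
$$\sigma_*=\inf\{-\operatorname{Re}s:\ s\ne0,\ \hat k_1(s)=1\text{ or }\hat k_2(s)=1\}.$$
Parts (a) and (b) of the next lemma are classical [14, 2].

**Lemma 1 (Internal dynamics).** *The gap $\sigma_*$ is positive. For each $\sigma\in(0,\sigma_*)$ there are $M,N$, independent of the initial state, such that:*

(a) *$\psi_i(t)$ stays between the minimum and the maximum of its initial history;*

(b) *$\|\psi_t\|\le Me^{-\sigma t}\|\psi_0\|$ for $t\ge0$;*

(c) *$\|\psi_t\|\le Ne^{-\sigma t}$ for $t\ge2A$;*

(d) *if $\psi_0$ ranges over a bounded set, the histories $\psi_A$ are equicontinuous.*

*Proof.* Drop the index $i$. Part (a) holds because the IDE is linear, preserves nonnegativity, and is solved by constants.

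Since $\tilde k$ is a probability density, $|\hat k(s)|<1$ for $\operatorname{Re}s\ge0$, $s\ne0$. The root $s=0$ of $\hat k=1$ is simple. Moreover, $\hat k\to0$ at infinity in every vertical strip, so each strip contains finitely many roots. Thus $\sigma_*>0$.

On $t\ge0$ we have $\psi=f+\tilde k*\psi$, where $f(t)=\int_t^A\tilde k(a)\psi(t-a)\,da$ is supported in $[0,A]$ and $|f|\le\|\psi_0\|$. The second identity in (4) gives $\int f=0$. Therefore the Laplace transform $\hat k\hat f/(1-\hat k)$ of $\psi-f$ is holomorphic near $\{\operatorname{Re}s\ge-\sigma\}$. By Plancherel's theorem and the Cauchy–Schwarz inequality, its $L^1$ norm on each of the lines $\operatorname{Re}s=1$ and $\operatorname{Re}s=-\sigma$ is at most a constant times $\|\psi_0\|$. Moving the inversion integral from the first line to the second proves (b).

Choose an integer $n$ with $g\ge g(0)/2$ on $[0,A/n]$. By (4), $\int_{t-A/n}^t(1+\psi)\le2/g(0)$ for $t\ge0$. Hence
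$$0<1+\psi(t)\le2n\|\tilde k\|_\infty/g(0)\qquad(t\ge A).$$
So $\|\psi_{2A}\|$ is bounded independently of the initial state, and (b) gives (c).

Finally, $|\psi(t+h)-\psi(t)|\le\|\psi_0\|\,\|\tilde k(\cdot+h)-\tilde k\|_{L^1(\mathbb R)}$ for $t,h\ge0$, which gives (d). ∎

In particular, $v_i(t)\to0$. Also $\dot\eta_1\le\lambda_2$ and $\dot\eta_2\le\zeta_2-u$, and the resulting upper bounds on $\eta$ bound $\dot\eta$ from below. Solutions therefore exist for all $t\geq0$. They are bounded on bounded time intervals, uniformly over bounded sets of initial states and inputs.

## 3 Control Design

**Comparison of Solutions.** Write $x\preceq\tilde x$ if $x_1\ge\tilde x_1$ and $x_2\le\tilde x_2$. Larger states favor the harvested species.

**Lemma 2.** *If $x_0\preceq\tilde x_0$ and $u\ge\tilde u$, then $x(t)\preceq\tilde x(t)$ for all $t\ge0$.*

*Proof.* Put $\chi_i=\eta_i-\eta_i(0)$ and $z_i=e^{\eta_i(0)}(1+\psi_i)$, so that $x_i=x_i^*e^{\chi_i}z_i(t-a)$. The function $z_i$ solves the IDE with history $x_{i,0}/x_i^*$. Hence $z_1\ge\tilde z_1$ and $z_2\le\tilde z_2$. With $B_i=\int_0^Ab_jx_i^*z_i(t-a)\,da$, equation (3) reads
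$$\dot\chi_1=\lambda_2-B_2e^{\chi_2},\qquad\dot\chi_2=\zeta_2-u-B_1e^{\chi_1}.$$
The differences $\delta_1=\chi_1-\tilde\chi_1$ and $\delta_2=\tilde\chi_2-\chi_2$ start at zero. By the mean value theorem they satisfy $\dot\delta_1\ge\alpha(t)\delta_2$ and $\dot\delta_2\ge\beta(t)\delta_1$ with $\alpha,\beta>0$. The transition matrix of this linear system is nonnegative, so $\delta\ge0$. ∎

For two solutions with the same $\psi$, the differences $\delta_1=\eta_1-\tilde\eta_1$ and $\delta_2=\tilde\eta_2-\eta_2$ satisfy the exact equations
$$
\dot\delta_1=\alpha(t)\delta_2,\qquad\dot\delta_2=\beta(t)\delta_1+u-\tilde u.\tag{6}
$$
Here $\alpha$ and $\beta$ are averages of $\lambda_2e^{\eta_2+v_2}$ and $\lambda_1e^{\eta_1+v_1}$ over the segment joining the two solutions.

**Open-Loop Outcomes.** Say that *species 1 wins* if $\eta_1\to+\infty$ and $\eta_2\to-\infty$, and that *species 2 wins* in the opposite case. The loser's density then tends to zero uniformly in age. For $c<\zeta_2$, let
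$$\ell(c)=\ln\frac{\zeta_2-c}{\lambda_1}.$$

**Lemma 3.** *Let $c<\zeta_2$.*

(a) *If $u\ge c$, then species 1 wins or $\limsup\eta_1\le\ell(c)$. If $u\le c$, then species 2 wins or $\liminf\eta_1\ge\ell(c)$.*

(b) *If $u$ and $\eta_1$ are bounded, so is $\eta_2$. If in addition $\eta_1$ converges, then $\eta_2\to0$.*

*Proof.* (a) Put $\xi=\eta_1-\ell(c)$. Take $h>0$, $\epsilon\in(0,h/2]$, and a time $t_0$ after which $|v_1|,|v_2|\le\epsilon$. Let $\varrho=(\zeta_2-c)(1-e^{-h/2})$, and consider times $t\ge t_0$.

If $u\ge c$, then $\xi\ge h$ implies $\dot\eta_2\le-\varrho$. Also, $\eta_2\le-2\epsilon$ implies $\dot\xi\ge\lambda_2(1-e^{-\epsilon})$. Thus the first of the sets
$$
Q_1=\{\xi\ge h,\ \eta_2\le-2\epsilon\},\qquad Q_2=\{\xi\le-h,\ \eta_2\ge2\epsilon\}\tag{7}
$$
is forward invariant, and species 1 wins once it is entered. In the same way, if $u\le c$, species 2 wins once $Q_2$ is entered.

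Suppose that $u\ge c$, that $\limsup\xi>2h$, and that $Q_1$ is never entered. Then $\xi\ge h$ cannot hold for all large $t$. So there is an interval $[t_1,t_2]$ after $t_0$ with $\xi(t_1)=h$, $\xi(t_2)=2h$, and $\xi\ge h$ in between. From $\dot\xi(t_1)\ge0$ we get $\eta_2(t_1)\le\epsilon$. Hence $-2\epsilon<\eta_2\le\epsilon$ on the interval, and $t_2-t_1\le3\epsilon/\varrho$. It follows that
$$h\le\lambda_2(e^{3\epsilon}-1)\,3\epsilon/\varrho,$$
which is false for small $\epsilon$. The second statement follows by reversing the signs of $\xi$ and $\eta_2$ in this argument.

(b) There is $L>0$ with $|\dot\eta_2|\le L$. Suppose $|\eta_2(t)|\ge4h$ at a time after which $|v_2|\le h$. On $[t,t+2h/L]$, the sum $\eta_2+v_2$ then has constant sign and modulus at least $h$. So $\eta_1$ changes by at least $2h\lambda_2(1-e^{-h})/L$. This is impossible for large $h$ if $\eta_1$ is bounded. It is impossible for fixed $h$ and large $t$ if $\eta_1$ converges. ∎

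Under a constant input $c<\zeta_2$, the state space therefore splits into three invariant sets. On $\mathcal B_1(c)$ species 1 wins, on $\mathcal B_2(c)$ species 2 wins, and on $\mathcal M(c)$ the solution satisfies $\eta\to(\ell(c),0)$.

**The Balancing Rate.** Define
$$
\Theta(x)=\sup\{c<\zeta_2:\ x\in\mathcal B_2(c)\},\qquad\Theta_0(\eta)=\Theta(\eta,0).\tag{8}
$$

**Proposition 1.** *The balancing rate has the following properties.*

(a) *$\Theta$ takes values in $(-\infty,\zeta_2]$, and $\Theta(x^*)=u^*$. For $c<\zeta_2$,*
$$\mathcal B_1(c)=\{\Theta<c\},\qquad\mathcal M(c)=\{\Theta=c\},\qquad\mathcal B_2(c)=\{\Theta>c\}.$$

(b) *If $x\preceq\tilde x$, then $\Theta(x)\le\Theta(\tilde x)$. The inequality is strict if the states are distinct, have the same $\psi$, and $\Theta(x)<\zeta_2$.*

(c) *$\Theta$ is locally Lipschitz with respect to $d$.*

(d) *Let $c\le\zeta_2$. If $\Theta(x_0)\ge c$ and $u\le c$ on $[0,t]$, then $\Theta(x(t))\ge c$. The same holds with all three inequalities reversed.*

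(e) *Let $\omega(q)=e^q-1-q$ and $p=\lambda_2\omega(\eta_2)e^{-\eta_1}/\lambda_1$. With $W_0,W_{-1}$ the real branches of the Lambert function,*
$$
\Theta_0(\eta)=\begin{cases}\zeta_2-\lambda_1\exp\big(1+\eta_1+W_0(\tfrac{p-1}{e})\big),&\eta_2\le0,\\[2pt] \zeta_2-\lambda_1\exp\big(1+\eta_1+W_{-1}(\tfrac{p-1}{e})\big),&\eta_2>0,\ p<1,\\[2pt] \zeta_2,&\eta_2>0,\ p\ge1.\end{cases}\tag{9}
$$
*In particular, $\Theta_0(\eta_1,0)=\zeta_2-\lambda_1e^{\eta_1}$.*

*Proof.* (a) Fix $x$ and let $I_i=\{c<\zeta_2:x\in\mathcal B_i(c)\}$. By Lemma 2, $I_2$ is a lower interval and $I_1$ is an upper interval of $(-\infty,\zeta_2)$. Both are open. Indeed, a winning solution enters the interior of the corresponding set (7), this persists for nearby $c$, and $\psi$ does not depend on $c$.

At most one $c$ satisfies $x\in\mathcal M(c)$. This is because $\eta_1(t)$ is nondecreasing in $c$, whereas $\ell(c)$ is strictly decreasing.

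Next, $I_2$ is nonempty. Take $h=1$, $\epsilon=1/2$ and $t_0\ge1$ in (7). On $[0,t_0]$ we have $\eta_1\le\eta_1(0)+\lambda_2t_0$ for every $c$. As $c\to-\infty$, therefore, $\eta_2(t_0)\to+\infty$ and $\xi(t_0)\to-\infty$, so $Q_2$ is reached.

Thus $I_2=(-\infty,\Theta(x))$. If $\Theta(x)<\zeta_2$, this number lies in neither open set, so $x\in\mathcal M(\Theta(x))$, and all larger $c$ belong to $I_1$. Finally, $x^*\in\mathcal M(u^*)$.

(b) Monotonicity follows from Lemma 2. Suppose two distinct ordered states with the same $\psi$ lie in $\mathcal M(c)$. By (6) with $u=\tilde u=c$, the vector $\delta$ is nonnegative, nonzero and nondecreasing. This contradicts $\delta\to0$.

(c) Fix a ball $\mathcal O$ in $\mathcal F$. By (b), $\Theta$ is bounded on $\mathcal O$. Let $x,x'\in\mathcal O$ and $s=d(x,x')\le1$. Then
$$x^s:=(e^sx_1,e^{-s}x_2)\preceq x'.$$
Take $c\in(\Theta(x)-1,\Theta(x))$ and $r\in[0,1]$. Compare the solution from $x^s$ with input $c-r$ to the solution from $x$ with input $c$. They obey (6) with $\delta(0)=(s,s)$ and $u-\tilde u=-r$.

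On $[0,1]$ we have $\nu\le\alpha,\beta\le1/\nu$, where $\nu\in(0,1)$ depends only on $\mathcal O$. The transition matrix $\Phi(1,\tau)$ of (6) is nonnegative and has row sums at most $e^{1/\nu}$. It also satisfies $\Phi_{22}\ge1$ and $\Phi_{12}\ge\nu(1-\tau)$. Hence
$$\delta_i(1)\le se^{1/\nu}-r\nu/2,\qquad i=1,2.$$
Put $L=2e^{1/\nu}/\nu$, assume $s\le1/L$, and choose $r=Ls$. Then $x^s(1)\succeq x(1)$, so $\Theta(x^s(1))>c\geq c-r$. By (a), $x^s(1)$ belongs to $\mathcal B_2(c-r)$, and hence so does $x^s$. Therefore $\Theta(x')\geq\Theta(x^s)>c-Ls$. Letting $c\uparrow\Theta(x)$ and exchanging $x$ and $x'$ gives $|\Theta(x)-\Theta(x')|\le Ls$.

(d) For $c<\zeta_2$, the three sets in (a) are invariant under the input $c$. Lemma 2 and (b) then give both statements. For $c=\zeta_2$, apply the first statement to the input $\min\{u,c'\}$ and let $c'\uparrow\zeta_2$, using (c). The reversed statement is trivial in this case.

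(e) Let $\psi=0$, $u\equiv c$ and $\xi=\eta_1-\ell(c)$. The quantity $\lambda_2\omega(\eta_2)-(\zeta_2-c)\omega(\xi)$ is conserved. On its zero level, solutions tend to $(\ell(c),0)$ exactly when $\xi$ and $\eta_2$ have the same sign. Substituting $\zeta_2-c=\lambda_1e^{\eta_1-\xi}$ turns the equation of this level into
$$-(1+\xi)e^{-(1+\xi)}=(p-1)/e.$$
A solution $\xi\le0$ always exists and is given by $W_0$. A solution $\xi>0$ exists exactly when $0<p<1$ and is given by $W_{-1}$. If there is no solution of the required sign, then $\Theta_0=\zeta_2$ by (a). ∎

The region to be attained is the open set
$$
\boxed{\ \mathcal R=\{x\in\mathcal F:\ u_{\min}<\Theta(x)<u_{\max}\}.\ }\tag{10}
$$
Its slice at $\psi=0$ is denoted by $\mathcal R_0$ and is explicit by (9).

**A Filtered Backstepping Feedback.** For gains $c_1,c_2,\theta>0$, the backstepping law of [1] is
$$
u_b(\eta)=u^*+\lambda_1(1-e^{\eta_1})+\lambda_2\big[c_2(1-e^{c_1\eta_1-\eta_2})+\theta c_1(1-e^{c_1\eta_1})+c_1(e^{\eta_2}-1)\big].
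$$
It is strictly decreasing in $\eta_1$ and strictly increasing in $\eta_2$. With $\psi=0$, it gives (3) the Hurwitz linearization
$$
A_\eta=\lambda_2\begin{bmatrix}0&-1\\ \theta c_1^2+c_1c_2&-(c_1+c_2)\end{bmatrix}.
$$
Let $-\sigma_b$ be the largest real part of an eigenvalue of $A_\eta$. If $c_1=c_2$, then $\sigma_b=\lambda_2c_1$.

Choose $\gamma>1$ and thresholds $u_{\min}<u_-<u^*<u_+<u_{\max}$. For $c\in U$, define
$$
\begin{aligned}
\kappa_+(c)&=c+\min\{\gamma(c-u_-)^+,\ (1-\gamma^{-1})(u_{\max}-c)\},\\
\kappa_-(c)&=c-\min\{\gamma(u_+-c)^+,\ (1-\gamma^{-1})(c-u_{\min})\}.
\end{aligned}
$$
Outside $U$, let both functions equal the nearest endpoint of $U$. They are Lipschitz, strictly increasing on $U$, and map the interior of $U$ into itself. For $c$ in that interior, $\kappa_-(c)\le c\le\kappa_+(c)$, and
$$
\kappa_+(c)=c\iff c\le u_-,\qquad\kappa_-(c)=c\iff c\ge u_+.\tag{11}
$$
The proposed feedback is
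$$
\boxed{\ u=K(\eta,\Theta(x)),\qquad K(\eta,c)=\min\big\{\kappa_+(c),\max\{\kappa_-(c),u_b(\eta)\}\big\}.\ }\tag{12}
$$
It takes values in $[u_{\min},\kappa_+(\zeta_2)]\subset U$, so it is bounded even if $u_{\max}=\infty$. Since $\kappa_-(u^*)<u^*<\kappa_+(u^*)$, it equals $u_b$ near $x^*$.

For $\psi=0$, the law reduces to $F(\eta)=K(\eta,\Theta_0(\eta))$, which is nonincreasing in $\eta_1$ and nondecreasing in $\eta_2$. To treat (12) and its later variants together, consider solutions with an admissible input that satisfies two conditions.

**(H1)** For all $t\ge0$, $u(t)\le\kappa_+(\Theta(x(t)))$. If $u_{\max}\le\zeta_2$, then also $u(t)\ge\kappa_-(\Theta(x(t)))$.

**(H2)** For large $t$, $u(t)=F_t(\eta(t))$. Each $F_t$ is nonincreasing in $\eta_1$ and nondecreasing in $\eta_2$, and $F_t\to F$ locally uniformly as $t\to\infty$.

**Lemma 4.** *Let $x_0\in\mathcal R$.*

(a) *If $u\le\kappa_+(\Theta)$ along the solution, then $\Theta(x(t))\ge\min\{\Theta(x_0),u_-\}$. If $u\ge\kappa_-(\Theta)$ along the solution, then $\Theta(x(t))\le\max\{\Theta(x_0),u_+\}$.*

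(b) *Under (H1) and (H2), $\eta$ is bounded and $\Theta(x(t))$ stays in a compact subinterval of $(u_{\min},u_{\max})$.*

*Proof.* (a) Let $c=\min\{\Theta(x_0),u_-\}$. If the first bound fails, there is an interval $[t_0,t_1]$ with $\Theta=c$ at $t_0$ and $\Theta<c$ on $(t_0,t_1]$. On this interval $u\le\kappa_+(c)=c$ by (11), which contradicts Proposition 1(d). The second bound is trivial if its right side is at least $\zeta_2$, and is proved in the same way otherwise.

(b) The statement on $\Theta$ follows from (a) and $\Theta\le\zeta_2$. The input is bounded by (H1). By Lemma 3(b), it suffices to bound $\eta_1$.

If species 1 won, then for every $n$ we would eventually have $x(t)\preceq((n,0),0)$. Thus $\Theta(x(t))\to-\infty$, which is excluded. Lemma 3(a) with $c=u_{\min}$ now gives $\eta_1\le R$ for some $R$.

Suppose $u_{\max}\le\zeta_2$. Both $u$ and $\Theta$ are then at most
$$c=\kappa_+\big(\max\{\Theta(x_0),u_+\}\big)<\zeta_2.$$
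If species 2 won, comparison with the states $((-n,0),0)$ would give $\Theta(x(t))\to\zeta_2$. So Lemma 3(a) bounds $\eta_1$ from below.

Suppose $u_{\max}>\zeta_2$. Then $\kappa_+(\zeta_2)>\zeta_2$. As $n\to\infty$, both $\Theta_0(R,n)$ and $\Theta_0(-n,0)$ tend to $\zeta_2$, while
$$u_b(R,n)\to\infty,\qquad u_b(-n,0)\to\zeta_2+\lambda_2(c_2+\theta c_1).$$
Since $F\ge\min\{\kappa_+(\Theta_0),u_b\}$, there are $n,h,\varrho>0$ such that $F(R,n)$ and $F(-n,-h)$ exceed $\zeta_2+\varrho$. After some time $t_0$, the same is true of $F_t$, and $|v_2|\le h$. By the monotonicity of $F_t$, for $t\ge t_0$,
$$\dot\eta_2\le-\varrho\quad\text{whenever}\quad\eta_2\ge n,\quad\text{or}\quad\eta_1\le-n\text{ and }\eta_2\ge-h.$$
The first alternative gives $\eta_2\le n':=\max\{n,\eta_2(t_0)\}$.

Now consider any interval after $t_0$ on which $\eta_1\le-n$. Within time $(n'+h)/\varrho$, the variable $\eta_2$ enters $(-\infty,-h]$, and it remains there. From then on $\dot\eta_1\ge0$. Before that, $\dot\eta_1\ge-\lambda_2e^{n'+h}$. Consequently,
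$$\eta_1(t)\ge\min\{-n,\eta_1(t_0)\}-\lambda_2e^{n'+h}(n'+h)/\varrho\qquad(t\ge t_0).\qquad∎$$

**Theorem 1.** *For system (3) with $\psi=0$ and $u=F(\eta)$, the origin is locally exponentially stable, and its region of attraction is exactly $\mathcal R_0$.*

*Proof.* Local exponential stability holds because $F=u_b$ near the origin. For an initial state outside $\mathcal R_0$, Proposition 1(d) with $c=u_{\min}$ or $c=u_{\max}$ keeps $\Theta_0$ away from $u^*$. Such a solution cannot tend to the origin.

Let $\eta(0)\in\mathcal R_0$. By Lemma 4 with $F_t=F$, the limit set $\mathcal L$ of the solution is a nonempty compact invariant subset of $\mathcal R_0$. The $C^1$ function
$$E(\eta)=\lambda_2\omega(\eta_2)+\int_0^{\eta_1}\big(\zeta_2-\lambda_1e^s-F(s,0)\big)\,ds$$
satisfies
$$\dot E=-\lambda_2(e^{\eta_2}-1)\big(F(\eta_1,\eta_2)-F(\eta_1,0)\big)\le0 .$$
By the invariance principle, $\dot E=0$ on $\mathcal L$.

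At points of $\mathcal L$ where $\eta_1$ is largest or smallest, invariance gives $\dot\eta_1=0$, and hence $\eta_2=0$. Since $\Theta_0(\cdot,0)$ is monotone, it follows that $(\eta_1,0)\in\mathcal R_0$ for every $\eta\in\mathcal L$. For such $\eta_1$, Proposition 1(b) shows that the three functions $\kappa_\pm(\Theta_0(\eta_1,\cdot))$ and $u_b(\eta_1,\cdot)$ are strictly increasing near zero. So is $F(\eta_1,\cdot)$. As this function is nondecreasing everywhere, $\dot E=0$ forces $\eta_2=0$ on $\mathcal L$.

Invariance now gives $F(\eta_1,0)=c$ on $\mathcal L$, where $c=\zeta_2-\lambda_1e^{\eta_1}=\Theta_0(\eta_1,0)$. Note that
$$u_b(\eta_1,0)-c=\lambda_2(c_2+\theta c_1)(1-e^{c_1\eta_1}).$$
If $\eta_1<0$, then $c>u^*$, so both $u_b$ and $\kappa_+(c)$ exceed $c$, and $F>c$. If $\eta_1>0$, both $u_b$ and $\kappa_-(c)$ are below $c$, and $F<c$. Therefore $\mathcal L=\{0\}$. ∎

## 4 Stability With Nonzero $\psi$

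Lemma 4 holds for arbitrary age profiles, and this allows Theorem 1 to be carried over to the IPDE. The passage to the limit is the usual one for asymptotically autonomous systems [15].

**Lemma 5.** *If $x_0\in\mathcal R$ and (H1), (H2) hold, then $d(x(t),x^*)\to0$.*

*Proof.* By Lemma 4(b), $\eta$ is bounded. Hence $\dot\eta=f(\eta)+o(1)$, where $f$ is the locally Lipschitz vector field of Theorem 1. Choose $t_n\to\infty$ with $\eta(t_n)\to\eta^\infty$. Since $\psi_t\to0$ and $\Theta$ is continuous, Lemma 4(b) gives $\eta^\infty\in\mathcal R_0$.

By Gronwall's inequality, $\eta(t_n+\cdot)$ converges on compact intervals to the solution of $\dot\eta=f(\eta)$ from $\eta^\infty$. That solution tends to zero by Theorem 1. So $\eta(t)$ comes arbitrarily close to zero at arbitrarily late times. Near zero, a quadratic Lyapunov function $V$ for $A_\eta$ satisfies $\dot V\le-\epsilon V+o(1)$ for some $\epsilon>0$. Hence $\eta(t)\to0$. ∎

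Any estimate on $\mathcal R$ must account for the distance to its boundary. Define
$$\varpi(x)=d(x,x^*)+\frac1{\Theta(x)-u_{\min}}+\frac1{u_{\max}-\Theta(x)},\qquad x\in\mathcal R,$$
where the last term is zero if $u_{\max}=\infty$.

**Theorem 2.** *Consider system (1) under the assumptions of Section 2, with $0\le u_{\min}<u^*<u_{\max}\le\infty$. Let $c_1,c_2,\theta>0$, $\gamma>1$ and $u_{\min}<u_-<u^*<u_+<u_{\max}$ be arbitrary. Then:*

1. *If $x_0\notin\mathcal R$, no admissible input makes $x(t)$ converge to $x^*$. Under every admissible input, species 2 dies out if $\Theta(x_0)<u_{\min}$, and species 1 dies out if $\Theta(x_0)>u_{\max}$.*

2. *The feedback (12) is locally Lipschitz, and the closed loop has a unique global solution from every $x_0\in\mathcal F$. For $u_{\min}<c_-\le u_-$ and $u_+\le c_+<u_{\max}$, the set $\{c_-\le\Theta\le c_+\}$ is positively invariant. For $x_0\in\mathcal R$, the input stays in a compact subinterval of $(u_{\min},u_{\max})$, and in particular it is positive.*

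3. *The region of attraction of $x^*$ under (12) is exactly $\mathcal R$. For each $\sigma\in(0,\min\{\sigma_*,\sigma_b\})$ there is a nondecreasing function $C$ such that*
$$
d(x(t),x^*)\le C(\varpi(x_0))\,e^{-\sigma t}\,d(x_0,x^*)\qquad\text{for all }x_0\in\mathcal R,\ t\ge0.\tag{13}
$$

4. *Every $\sigma\in(0,\sigma_*)$ is attained in (13) by taking $c_1=c_2>\sigma/\lambda_2$. If $\sigma>\sigma_*$, there are initial states arbitrarily close to $x^*$ from which no input gives $d(x(t),x^*)=O(e^{-\sigma t})$.*

For $U=[0,\infty)$, Claim 1 shows that $\mathcal R$ contains the level sets of [1, Theorem 2], as well as the region of attraction of any other nonnegative controller. Unlike those level sets, $\mathcal R$ is unbounded and places no restriction on the shape of the age profiles. Indeed, for any $x\in\mathcal F$, the continuous function $s\mapsto\Theta(e^sx_1,e^{-s}x_2)$ runs from $\zeta_2$ to $-\infty$ by Proposition 1(b), (e). It therefore takes the value $u^*$.

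*Proof of Theorem 2.* **Claim 1: The obstruction.** If $\Theta(x_0)\le u_{\min}$, Proposition 1(d) gives $\Theta(x(t))\le u_{\min}$ for all $t$. If $\Theta(x_0)\ge u_{\max}$, then $u_{\max}\le\zeta_2$, and it gives $\Theta(x(t))\ge u_{\max}$. Since $\Theta$ is continuous and $\Theta(x^*)=u^*$, convergence is impossible in both cases. If the initial inequality is strict, then $x_0\in\mathcal B_1(u_{\min})$ or $x_0\in\mathcal B_2(u_{\max})$, respectively. Lemma 2 gives the extinction statements.

**Claim 2: Invariance and input bounds.** The feedback is locally Lipschitz by Proposition 1(c). The path $t\mapsto\psi_t$ is continuous and independent of the input. The closed loop is thus the planar ODE (3) with
$$u=F_t(\eta):=K\big(\eta,\Theta(\eta,\psi_t)\big),$$
which is continuous in $t$ and locally Lipschitz in $\eta$. Its solutions are unique and depend continuously on $x_0$. They are global because $u$ is bounded.

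Both inequalities in Lemma 4(a) apply, which proves the invariance. On the invariant set, $\kappa_-(c_-)\le u\le\kappa_+(c_+)$. Every $x_0\in\mathcal R$ lies in such a set.

**Claim 3: Region of attraction and exponential estimate.** Condition (H1) holds by construction. Condition (H2) follows from Proposition 1(b), (c) and $\psi_t\to0$. By Lemma 5 and Claim 1, the region of attraction is $\mathcal R$.

Next we prove a local estimate. Fix $\sigma<\sigma'<\min\{\sigma_*,\sigma_b\}$, and choose a Euclidean norm on $\mathbb R^2$ in which $\langle A_\eta\eta,\eta\rangle\le-\sigma'|\eta|^2$. Near $x^*$ we have $u=u_b(\eta)$, so
$$\dot\eta=A_\eta\eta+O(|\eta|^2+\|\psi_t\|).$$
In a smaller neighborhood this gives $D^+|\eta|\le-\sigma|\eta|+C_0\|\psi_t\|$. Integrating, and using Lemma 1(b) with rate $\sigma'$, we obtain
$$|\eta(t)|\le e^{-\sigma t}\Big(|\eta(0)|+\frac{C_0M}{\sigma'-\sigma}\|\psi_0\|\Big)$$
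as long as the solution remains in that neighborhood. Hence there is an open ball $\mathcal O$ around $x^*$ whose solutions never leave the neighborhood and satisfy (13) with a fixed constant.

Now let $\Omega=\{x\in\mathcal R:\varpi(x)\le r\}$, and consider the states $x(A)$ reached from $\Omega$. They are $d$-bounded, and their $\psi$-components are equicontinuous by Lemma 1(d). By Lemma 4(a), their balancing rates lie in a fixed compact subinterval of $(u_{\min},u_{\max})$. By the Arzelà–Ascoli theorem, they lie in a compact subset of $\mathcal R$.

Every point of this compact set has a neighborhood that the closed loop carries into $\mathcal O$ at some time. A finite subcover gives a time $T_r$ such that every solution from $\Omega$ visits $\mathcal O$ during $[0,T_r]$.

On $[0,T_r]$ these solutions are uniformly bounded, and
$$|\dot\eta|\le C_r\big(|\eta|+\|\psi_t\|\big).$$
This holds near $x^*$ by smoothness, and away from $x^*$ by boundedness. Gronwall's inequality and Lemma 1(a) then bound $d(x(t),x^*)$ on $[0,T_r]$ by a constant multiple of $d(x_0,x^*)$. Together with the local estimate, this gives (13) on $\Omega$ with a constant that depends only on $r$. Let $C(r)$ be the smallest such constant.

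**Claim 4: Optimality of the rate.** The first statement follows from $\sigma_b=\lambda_2c_1$. If $\sigma>\sigma_*$, there are $i$ and $s\ne0$ with $\hat k_i(s)=1$ and $\operatorname{Re}s>-\sigma$. The root $s$ is not real, because $\hat k_i$ is strictly decreasing on $\mathbb R$.

The function $\psi_i(t)=\epsilon\operatorname{Re}e^{st}$ satisfies both identities in (4), since $\int_0^Ag_i(a)e^{-sa}da$ is a multiple of $(1-\hat k_i(s))/s=0$. For small $\epsilon>0$, it defines, together with $\eta=0$ and $\psi_j=0$, a state close to $x^*$. This function is unaffected by the input and is not $O(e^{-\sigma t})$. By (5), neither is $d(x(t),x^*)$. ∎

For $\psi\ne0$, the balancing rate is defined through the open-loop dynamics rather than by a formula. If $u_{\max}>\zeta_2$, which includes the constraint $u\geq0$ with no upper bound, the controller need not evaluate it. Only the lower bound in (10) is then active, and a lower estimate of $\Theta$ suffices. By Proposition 1(b),
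$$
\underline\Theta(x):=\Theta_0\Big(\max_a\ln\frac{x_1(a)}{x_1^*(a)},\ \min_a\ln\frac{x_2(a)}{x_2^*(a)}\Big)\le\Theta(x).\tag{14}
$$

A similar estimate is available from lumped measurements $y_i=\int_0^Aq_ix_i\,da$, where $q_i\ge0$ is integrable with positive integral. Put $\hat\eta_i=\ln(y_i/y_i^*)$, with $y_i^*=\int_0^Aq_ix_i^*\,da$. Fix $\sigma_0\in(0,\sigma_*)$ and the corresponding $N$ from Lemma 1(c). Let $m(t)=4Ne^{-\sigma_0t}$, and choose $T\ge2A$ with $m(T)\le2$. These quantities depend only on $\sigma_0$ and the kernels $\tilde k_i$.

**Proposition 2 (Closed-form and output feedback).** *In the setting of Theorem 2, let $u_{\max}>\zeta_2$.*

(a) *The closed-form law $u=K(\eta,\underline\Theta(x))$ is locally Lipschitz and admissible. Its region of attraction is exactly $\mathcal R$, and it satisfies an estimate of the form (13) with the same range of $\sigma$.*

(b) *The time-varying output feedback*
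$$
u(t)=\begin{cases}u_{\min},&t<T,\\ K\big(\hat\eta,\ \Theta_0(\hat\eta_1+m(t),\ \hat\eta_2-m(t))\big),&t\ge T,\end{cases}
$$
*is admissible. It gives $d(x(t),x^*)=O(e^{-\sigma t})$ for every $x_0\in\mathcal R$ and every $\sigma<\min\{\sigma_*,\sigma_b\}$.*

*Proof.* Both laws are bounded, take values in $U$, and are locally Lipschitz in the state. So the closed loops are well posed.

(a) By (14), $u\le\kappa_+(\underline\Theta)\le\kappa_+(\Theta)$, which is (H1). The two arguments of $\Theta_0$ in (14) equal $\eta_1$ and $\eta_2$ plus terms that depend only on $\psi_t$ and tend to zero. This gives (H2). The law equals $u_b$ near $x^*$. The proof of Claim 3 now applies without change, since $\Theta\le\zeta_2<u_{\max}$ replaces the upper bound of Lemma 4(a).

(b) For $t\ge T$, Lemma 1(c) gives $\|\psi_t\|\le m(t)/4\le1/2$. So the oscillation of $\ln(x_i/x_i^*)$ over $[0,A]$ is at most $m(t)$. The value $\hat\eta_i$ lies between the extremes of this function. Therefore
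$$\Theta_0(\hat\eta_1+m,\hat\eta_2-m)\le\underline\Theta(x)\le\Theta(x),$$
and (H1) holds for $t\geq T$. It holds trivially for $t<T$.

The difference $\hat\eta-\eta$ depends only on $\psi_t$ and is $O(\|\psi_t\|)$, which gives (H2). By Lemma 5, $x(t)\to x^*$. For large $t$ we then have $u=u_b(\hat\eta)=u_b(\eta)+O(\|\psi_t\|)$, and the local estimate in Claim 3 gives the rate. ∎

Part (b) asserts attraction, not Lyapunov stability, because the initial pause also moves a state that starts at $x^*$.

The law of [1] depends on $\eta$ alone. The next result shows that no retuning or saturation of such a law can attain $\mathcal R$ for all kernels.

**Proposition 3.** *Suppose that species 1 has a post-reproductive age class that still competes: for some $A_1<A$, $k_1=0$ on $(A_1,A)$ and $\int_{A_1}^Ab_2>0$. Then no locally Lipschitz law $u=H(\eta)$, with $H:\mathbb R^2\to U$ and $H(0)=u^*$, attracts all of $\mathcal R$ to $x^*$.*

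*Proof.* For real $n\ge0$, consider the initial state
$$x^n=\big(x_1^*(a)[1+n(a-A_1)^+],\ x_2^*(a)\big)\in\mathcal F.$$
It has $\eta(0)=0$ and $\psi_2=0$, and $\psi_1(t)=0$ for $t\ge-A_1$. Moreover, $e^{v_1(t)}=1+n\varphi(t)$, where $\varphi\ge0$ is continuous, independent of $n$, and $\varphi(0)>0$.

Apply $u\equiv u_{\min}$. On $[0,A]$ we have $\eta_2\le\zeta_2A$, and hence $\eta_1\ge-R$ with $R$ independent of $n$. Therefore
$$\eta_2(A)\le\zeta_2A-n\lambda_1e^{-R}\int_0^A\varphi\,dt\to-\infty\qquad(n\to\infty).$$
Since $\psi_A=0$, formula (9) gives $\Theta(x(A))\le\Theta_0(-R,\eta_2(A))<u_{\min}$ for large $n$. For such $n$, the state $x^n$ belongs to $\mathcal B_1(u_{\min})$.

The function $n\mapsto\Theta(x^n)$ is continuous and nonincreasing, and it starts at $u^*$. Let $n_0$ be the first point at which it equals $u_{\min}$. Then $x^n\in\mathcal R$ for $n<n_0$.

Under $u=H(\eta)$, the solution from $x^{n_0}$ has $u>u_{\min}$ on some interval $[0,\tau]$. Compare it, through (6), with the solution from the same state under $u\equiv u_{\min}$, which stays in $\mathcal M(u_{\min})$. At time $\tau$ the two states are ordered and distinct, so Proposition 1(b) gives $\Theta(x(\tau))<u_{\min}$. By continuous dependence, the same holds for $n<n_0$ close to $n_0$. These initial states belong to $\mathcal R$, but by Claim 1 of Theorem 2 they are not attracted to $x^*$. ∎

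## 5 Example

The simulations in [1] use two species with identical kernels. In that case the region can be described without numerical computation. Let $\mu_1=\mu_2$, $k_1=k_2$ and $b_1=b_2$, write $\zeta=\zeta_1=\zeta_2$, and take $u_{\min}=0$ and $u_{\max}>\zeta$.

If $x_{1,0}=x_{2,0}$ and $u\equiv0$, the two densities remain equal. Neither species wins, so $\Theta(x_0)=0$. Proposition 1(b) then gives
$$
x_{2,0}>x_{1,0}\text{ on }[0,A]\ \Longrightarrow\ x_0\in\mathcal R,\qquad
x_{2,0}\le x_{1,0}\text{ on }[0,A]\ \Longrightarrow\ x_0\notin\mathcal R.
$$
For the first implication, note that $x_{2,0}\ge(1+\epsilon)x_{1,0}$ for some $\epsilon>0$.

Thus two populations with a common age profile can be brought to $x^*$ exactly when the harvested one is the larger. Their sizes and the shape of the profile play no other role, and the closed-form law of Proposition 2(a) succeeds in every such case. The slice at $\psi=0$ is the half-plane
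$$\mathcal R_0=\big\{\eta:\ \eta_2-\eta_1>\ln(1-u^*/\zeta)\big\}.$$

## 6 Conclusion

For the two-species competition model (1), a state can be steered to coexistence exactly when its balancing rate lies in the interior of the admissible harvesting interval. A filtered backstepping law stabilizes the equilibrium on this whole set and, with suitable gains, at any exponential rate below the spectral gap of the age dynamics. The proofs use the order structure of two-species competition and the fact that harvesting and competition act equally on all ages. Age-selective harvesting, larger communities and robustness to model errors are not treated here.

## References

[1] C. Veil, M. Krstic, P. McNamee, O. Sawodny. Stabilization of age-structured competing populations. arXiv:2507.23013, 2025.

[2] I. Karafyllis, M. Krstic. Stability of integral delay equations and stabilization of age-structured models. *ESAIM Control Optim. Calc. Var.* 23:1667–1714, 2017.

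[3] C. Veil, M. Krstić, I. Karafyllis, M. Diagne, O. Sawodny. Stabilization of predator–prey age-structured hyperbolic PDE when harvesting both species is inevitable. *IEEE Trans. Automat. Control* 71:123–138, 2026.

[4] M. Bargo, Y. Simporé. Stabilization by harvesting in age-structured trophic networks. arXiv:2509.02704, 2025.

[5] M. Krstic. Asymmetry demystified: strict CLFs and feedbacks for predator–prey interconnections. arXiv:2602.21594, 2026.

[6] M. Krstić, I. Karafyllis, L. Bhan, C. Veil. Lotka–Sharpe neural operators for control of population PDEs. arXiv:2604.03892, 2026.

[7] T. Hu, Z. Lin. *Control Systems with Actuator Saturation.* Birkhäuser, 2001.

[8] T. Homer, P. Mhaskar. Utilizing null controllable regions to stabilize input-constrained nonlinear systems. *Comput. Chem. Eng.* 108:24–30, 2018.

[9] D. Angeli, E. D. Sontag. Monotone control systems. *IEEE Trans. Automat. Control* 48:1684–1698, 2003.

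[10] J. Jiang, X. Liang, X.-Q. Zhao. Saddle-point behavior for monotone semiflows and reaction–diffusion models. *J. Differential Equations* 203:313–330, 2004.

[11] A. Sootla, D. Oyarzún, D. Angeli, G.-B. Stan. Shaping pulses to control bistable biological systems. arXiv:1409.6150, 2014.

[12] J. Pratt, J. Carff, S. Drakunov, A. Goswami. Capture point: a step toward humanoid push recovery. *Proc. IEEE-RAS Int. Conf. Humanoid Robots*, 2006.

[13] A. D. Ames, X. Xu, J. W. Grizzle, P. Tabuada. Control barrier function based quadratic programs for safety critical systems. *IEEE Trans. Automat. Control* 62:3861–3876, 2017.

[14] W. Feller. On the integral equation of renewal theory. *Ann. Math. Statist.* 12:243–267, 1941.

[15] L. Markus. Asymptotically autonomous differential systems. In *Contributions to the Theory of Nonlinear Oscillations III*, Princeton University Press, 1956.
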